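# A Multilevel Route to Kernel Fairness Criteria with Near-Optimal Computational Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence of a representation $Z$ on a continuous sensitive attribute $S$ is commonly measured by the kernel discrepancy $D=\mathrm{HSIC}^{1/2}$. Its standard estimator has error $O(n^{-1/2})$ and needs order $n^2$ kernel evaluations. Existing cheaper estimators either lose this rate or rely on assumptions such as low dimension or spectral decay. We determine what the rate costs. With $n$ observations and $q$ kernel evaluations, the minimax error is $n^{-1/2}+q^{-3/8}$, up to a logarithmic factor. In particular, a multilevel estimator attains the root-$n$ rate for every bounded kernel and every distribution with $O(n^{4/3})$ evaluations and $O(n^{4/3}\log n)$ arithmetic operations. No procedure improves the exponent $4/3$, even if it chooses its evaluations adaptively and only has to test independence. For translation-invariant kernels, access to random Fourier features removes this barrier: $O(n\log^2n)$ feature evaluations suffice in every dimension. The same results hold for the maximum mean discrepancy.

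## 1 Introduction

A fair representation $Z=h(X)$ should be independent of the sensitive attribute $S$. When $S$ is continuous, Ni and Huo (2026) measure the departure from independence by one kernel discrepancy $D$ between $P_{Z,S}$ and $P_Z\otimes P_S$. Its square is the Hilbert–Schmidt independence criterion (HSIC) of Gretton et al. (2005). They show that $D$ bounds the demographic-parity gap of downstream prediction heads, up to a spectral tail. They also identify two advantages over conditional criteria such as that of Kong et al. (2025): an $O(n^{-1/2})$ rate and an $O(n^2)$ cost.

The quadratic cost is a long-standing obstacle for HSIC and for the maximum mean discrepancy (MMD). Block statistics, incomplete $U$-statistics, Nyström approximations, random features and thinning were all brought in to reduce it. Without assumptions on the kernel or the distribution, the guarantees we know for these methods give error of order $q^{-1/4}$ from $q$ evaluations. Discarding all but $\sqrt q$ observations does as well. This leaves a basic question open: does root-$n$ accuracy require quadratic work, and if not, how much does it require?

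We show that the answer is $n^{4/3}$, up to logarithmic factors. Let $\mathcal R(n,q)$ be the minimax error for $D$ with $n$ observations and $q$ kernel evaluations. Corollary 4.3 states that
$$
c\left(\frac1{\sqrt n}+\frac{1}{q^{3/8}\log^{3/4}(2nq)}\right)\le \mathcal R(n,q)\le C\left(\frac1{\sqrt n}+\frac1{q^{3/8}}\right). \tag{1}
$$

The estimator behind the upper bound uses different sample sizes for different directions of feature space. Directions of large variance need many observations, but a few landmark points capture them. The other directions need many landmarks, but their variance is small, so few observations suffice. The lower bound hides a weak dependence in a random Gram matrix.

### 1.1 Summary of Contributions

**A subquadratic estimator without structural assumptions.** We construct an unbiased estimator of HSIC that matches the worst-case accuracy of the quadratic-time statistic with $O(n^{4/3})$ kernel evaluations (Theorem 3.3). The constants are absolute, and the evaluated pairs are fixed in advance.

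**A matching lower bound for adaptive procedures.** Root-$n$ accuracy requires $\Omega(n^{4/3}/\log^2n)$ evaluations, however they are chosen (Theorem 4.2). The proof shows that a small shift of a Wishart matrix cannot be detected by adaptive entry queries (Theorem 4.1).

**A near-linear estimator from random features.** For Gaussian and other translation-invariant kernels, $O(n\log^2n)$ feature evaluations give the root-$n$ rate with a dimension-free constant (Corollary 5.2). In high dimension, random features are therefore polynomially more efficient in the worst case than any method based on pairwise distances.

## 2 Preliminaries and Existing Estimators

This section reduces HSIC to the norm of a mean and specifies how computation is counted. Throughout, $C$ and $c$ are absolute positive constants unless stated otherwise.

### 2.1 The joint discrepancy

The quantity that controls fairness is the square root of HSIC. Let $k_{\mathcal Z},k_{\mathcal S}$ be measurable kernels bounded by $1$, with separable reproducing kernel Hilbert spaces $\mathcal F_{\mathcal Z},\mathcal F_{\mathcal S}$ and feature maps $\phi_{\mathcal Z},\phi_{\mathcal S}$. Define
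$$
D:=\bigl\|\mathbb E[\phi_{\mathcal Z}(Z)\otimes\phi_{\mathcal S}(S)]-\mathbb E\phi_{\mathcal Z}(Z)\otimes\mathbb E\phi_{\mathcal S}(S)\bigr\|=\mathrm{HSIC}(Z,S)^{1/2}.
$$
For a head $f\in\mathcal F_{\mathcal Z}$, put $m_f(s)=\mathbb E[f(Z)\mid S=s]-\mathbb Ef(Z)$. Ni and Huo (2026) prove that
$$
\mathbb E|m_f(S)|\le \|f\|_{\mathcal F_{\mathcal Z}}\,\lambda_\ell^{-1/2}D+r_{\ell,f}. \tag{2}
$$
Here $\lambda_\ell>0$ is the $\ell$-th eigenvalue of the integral operator of $k_{\mathcal S}$ on $L^2(P_S)$, and $r_{\ell,f}$ is the distance from $m_f$ to the span of the first $\ell$ eigenfunctions.

We therefore measure accuracy on the scale of $D$. An additive error $n^{-1/2}$ in HSIC itself is attainable in linear time, but near independence it determines $D$ only to within $n^{-1/4}$.

### 2.2 Reduction to the norm of a mean

Both HSIC and MMD are determined by the mean of a bounded random vector. From two independent observations, form
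$$
\phi:=\tfrac14\bigl(\phi_{\mathcal Z}(Z)-\phi_{\mathcal Z}(Z')\bigr)\otimes\bigl(\phi_{\mathcal S}(S)-\phi_{\mathcal S}(S')\bigr),\qquad v:=\mathbb E\phi. \tag{3}
$$
Then $\|\phi\|\le1$ and $D=2\|v\|$. An inner product between two such vectors costs eight kernel evaluations. For the MMD between the laws of $Z$ and $Z'$, take $\phi=\frac12(\phi_{\mathcal Z}(Z)-\phi_{\mathcal Z}(Z'))$ instead.

Our estimators $T$ of $\|v\|^2$ will satisfy
$$
\mathbb E\bigl(T-\|v\|^2\bigr)^2\le C\bigl(\|v\|^2/t+1/t^2\bigr) \tag{4}
$$
for an accuracy parameter $t$. With $T_+=\max(T,0)$, this implies
$$
\mathbb E\bigl(\sqrt{T_+}-\|v\|\bigr)^2\le C/t. \tag{5}
$$
Indeed, $(\sqrt{T_+}-\|v\|)^2$ is at most $|T-\|v\|^2|$ and at most $(T-\|v\|^2)^2/\|v\|^2$. Use the first bound when $\|v\|^2\le1/t$ and the second otherwise.

### 2.3 The evaluation budget

We count kernel evaluations and leave all other computation unrestricted. An *$(n,q)$-procedure* receives $n$ independent observations and may use internal randomness. It learns about $k_{\mathcal Z}$ only by requesting at most $q$ values $k_{\mathcal Z}(z,z')$. The points are arbitrary, and each request may depend on the data and on earlier answers. Our upper bound also charges evaluations of $k_{\mathcal S}$, while our lower bound provides them for free.

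This model contains incomplete and block $U$-statistics, Nyström methods with uniform or leverage-score landmarks, pivoted Cholesky, and kernel thinning. For example, an incomplete $U$-statistic averages $\langle\phi_i,\phi_j\rangle$ over $q$ distinct pairs. At $v=0$ its variance is $\mathbb E\langle\phi_1,\phi_2\rangle^2/q$, which leads to the $q^{-1/4}$ rate.

## 3 The Multilevel Estimator: Root-$n$ Accuracy from $n^{4/3}$ Evaluations

A telescoping sum of ridge residuals splits $\|v\|^2$ into parts that are each cheap to estimate. In this section $\phi$ is any random vector in a separable Hilbert space with $\|\phi\|\le1$. Write $v=\mathbb E\phi$ and $\Sigma=\mathbb E[\phi\otimes\phi]$.

### 3.1 Ridge residuals

Random landmarks reduce the variance at a rate that does not depend on the spectrum of $\Sigma$. Let the landmarks $\phi_1,\phi_2,\dots$ be independent copies of $\phi$, and define
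$$
A_m:=\Bigl(I+\sum_{i\le m}\phi_i\otimes\phi_i\Bigr)^{-1},\qquad I=A_0\succeq A_1\succeq\cdots\succeq0 .
$$

**Lemma 3.1 (Universal decay of the residual).** *For every $m\ge0$,*
$$
\mathbb E\|\Sigma^{1/2}A_m\Sigma^{1/2}\|_{\mathrm{HS}}^2\le \frac2{m+1}.
$$

*Proof.* See Appendix A.1. ∎

Let $K_m$ be the Gram matrix of the first $m$ landmarks, and put $\Phi_ma=(\langle\phi_i,a\rangle)_{i\le m}$. The Woodbury identity gives
$$
\langle a,A_mb\rangle=\langle a,b\rangle-(\Phi_ma)^\top(I+K_m)^{-1}(\Phi_mb). \tag{6}
$$
When $a$ and $b$ are means of large batches, the expensive term is $\langle a,b\rangle$. This term cancels in the difference of two residuals.

### 3.2 The estimator and its guarantee

Successive levels use about four times as many landmarks and about half as many observations.

**Definition 3.2 (Multilevel estimator).** Let $J\ge0$ be an integer and $t=8^J$. For $0\le j\le J$, set
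$$
m_j=4^j-1,\qquad n_j=t\,2^{-j}\bigl(1+\min\{j,J-j\}\bigr).
$$
Let $B_j=A_{m_j}-A_{m_{j+1}}$ for $j<J$, and $B_J=A_{m_J}$. Let $\bar\phi_j,\bar\phi_j'$ be means of $n_j$ copies of $\phi$, with all batches independent of each other and of the landmarks. Define
$$
T:=\sum_{j=0}^J\langle\bar\phi_j,B_j\bar\phi_j'\rangle .
$$

**Theorem 3.3 (Accuracy and cost).**

1. *$T$ is unbiased for $\|v\|^2$, and $\operatorname{Var}T\le 6\|v\|^2/t+7/t^2$.*
2. *$T$ uses at most $9t$ copies of $\phi$ and at most $28\,t^{4/3}$ inner products, at pairs fixed in advance.*
3. *From these inner products, $O(t^{4/3}\log(2t))$ arithmetic operations produce $\widetilde T$ with $\mathbb E(\widetilde T-T)^2\le t^{-2}$.*

*Consequently, for all kernels bounded by $1$ and all distributions, $D$ and the MMD can be estimated from $n\ge2$ observations with root-mean-square error $Cn^{-1/2}$, using $O(n^{4/3})$ kernel evaluations and $O(n^{4/3}\log n)$ arithmetic operations.*

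*Proof.* See Appendix A.2. ∎

### 3.3 Train-to-population control

A median of independent runs makes the guarantee uniform over candidate encoders. Write $D(h)$ for the discrepancy of $Z=h(X)$.

**Corollary 3.4 (Uniform control over encoders).** *Let $\mathcal H$ be a finite encoder class and $\alpha\in(0,1)$. There are estimates $\widehat D(h)$, each costing $O(n^{4/3})$ kernel evaluations, such that with probability at least $1-\alpha$,*
$$
\max_{h\in\mathcal H}|\widehat D(h)-D(h)|\le C\sqrt{\log(2|\mathcal H|/\alpha)/n}.
$$

*Proof.* Split the sample into $r=\lceil8\log(2|\mathcal H|/\alpha)\rceil$ equal parts and take the median of the $r$ estimates. By Theorem 3.3 and Chebyshev's inequality, each is within $C\sqrt{r/n}$ of $D(h)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-r/8}$. A union bound over $\mathcal H$ finishes the proof. If the parts are too small to run the estimator, output $0$ and use $D\le2$. ∎

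Through (2), this bounds the demographic-parity gap of an encoder selected on the same data.

## 4 The Lower Bound: Adaptivity Does Not Improve the Exponent

A random Gram matrix can hide dependence of size nearly $q^{-3/8}$ from any $q$ evaluations. §4.1 states the matrix result, and §4.2 applies it to independence testing.

### 4.1 Hiding a shift in a Wishart matrix

The hard instance is a Wishart matrix with a very small amount of independent noise. Given integers $m$ and $N$, set
$$
\delta=\tfrac1{200},\qquad d=\lceil400\,\delta^{-2}m\log N\rceil,\qquad L=2\lceil7\log_2N\rceil,\qquad\theta=\delta\sqrt d/m. \tag{7}
$$
Let $X^1,\dots,X^L$ be $N\times d$ matrices, called *layers*, with rows $X^b_i$. Let their entries and the variables $\zeta_{ij}=\zeta_{ji}$, $i<j$, be independent standard Gaussians. Define
$$
Y_{ij}:=\sum_{b=1}^L\langle X_i^b,X_j^b\rangle+N^{-2}\zeta_{ij},\qquad i\ne j. \tag{8}
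$$
Consider a deterministic algorithm that adaptively reads off-diagonal entries of $Y+M$, where $M$ is a fixed symmetric matrix. Its *transcript* is the list of queries and answers. Write $\mathbb P_M$ for the law of the transcript.

**Theorem 4.1 (Adaptive queries do not detect a small shift).** *There is an absolute constant $N_0$ with the following property. Suppose that $N\ge N_0$, that $1\le m\le\sqrt N$, and that the algorithm reads at most $m^2/2$ entries. If $\max_{i,j}|M_{ij}|\le\theta$, then for every measurable set $\mathcal A$ of transcripts,*
$$
\mathbb P_M(\mathcal A)\ge\bigl(\mathbb P_0(\mathcal A)-0.01\bigr)_+^2 .
$$

*Proof.* See Appendix A.3. ∎

The proof moves the Gaussian vectors so that every queried entry changes by a prescribed amount. Adaptivity can bias the first-order term of the resulting log-likelihood ratio, but that term cancels between the shifts $M$ and $-M$. The main work is to bound the second-order term. We do this by applying the same change of measure to a family of sparse shifts of rank at most two.

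### 4.2 The accuracy–computation tradeoff

The matrix result rules out even a test of exact independence. Take $\mathcal Z=\mathbb N$ and $\mathcal S=[-1,1]$, and fix a characteristic kernel $k_{\mathcal S}$. Let $\mu_+$ and $\mu_-$ be the mean embeddings of the uniform laws on $(0,1]$ and $[-1,0)$. Put $\kappa=\|\mu_+-\mu_-\|/2>0$.

**Theorem 4.2 (Lower bound for testing).** *For $n,q\ge1$, let*
$$
\varepsilon=c\,\kappa\,q^{-3/8}\log^{-3/4}(2nq).
$$
*No $(n,q)$-procedure distinguishes $Z\perp S$ from $D\ge\varepsilon$ with both error probabilities at most $1/3$ for all laws of $(Z,S)$ and all strictly positive definite kernels $k_{\mathcal Z}$ with unit diagonal.*

*Proof.* See Appendix A.4. ∎

Define $\mathcal R(n,q)=\inf\sup\mathbb E|\widehat D-D|$. The infimum is over $(n,q)$-procedures, and the supremum is over laws of $(Z,S)$ and kernels $k_{\mathcal Z}$ bounded by $1$.

**Corollary 4.3 (Minimax error under an evaluation budget).** *The bounds (1) hold for all $n,q\ge1$, with $C$ absolute and $c$ depending only on $\kappa$. In particular, error $O(n^{-1/2})$ is attainable with $q=O(n^{4/3})$ and requires $q=\Omega(n^{4/3}/\log^2n)$.*

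*Proof.* See Appendix A.5. ∎

**Remark 4.4 (MMD and Gaussian kernels).** Theorem 4.2 also holds for two-sample testing with MMD separation, without the factor $\kappa$. It further holds for the fixed Gaussian kernel $e^{-\|z-z'\|^2/2}$ in dimension $O(n^2q)$, provided that the procedure sees the representations only through $q$ pairwise distances. Both statements are proved at the end of Appendix A.4.

## 5 Random Features: Near-Linear Cost in Every Dimension

Random features are not kernel evaluations, and a multilevel use of them avoids the lower bound. Suppose that $\phi=\phi(x)$ for a random input $x$, and that
$$
\langle\phi(x),\phi(x')\rangle=\mathbb E_\omega[f_\omega(x)f_\omega(x')],\qquad|f_\omega|\le1, \tag{9}
$$
for a random index $\omega$ that can be sampled. With $g(\omega)=\mathbb E_xf_\omega(x)$, we have $\|v\|^2=\mathbb Eg(\omega)^2$.

The usual estimator evaluates every sampled feature on every observation. But a feature with $|g(\omega)|\approx a$ can be recognized from about $a^{-2}$ observations. The contribution of all such features can be estimated from about $ta^2$ draws of $\omega$. The product of these two numbers is $t$ at every scale $a$.

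**Theorem 5.1 (Multilevel random features).** *Assume (9), and let $t=4^J$ with $J\ge1$. There is an unbiased estimator of $\|v\|^2$ that satisfies (4). It uses $O(t)$ draws of $\omega$ and $O(t\log^2t)$ feature evaluations, each at an independent draw of $x$.*

*Proof.* See Appendix A.6. ∎

Resampling keeps the logarithmic factors out of the sample size.

**Corollary 5.2 (Translation-invariant kernels).** *Let $k_{\mathcal Z}$ and $k_{\mathcal S}$ be continuous translation-invariant kernels with unit diagonal on $\mathbb R^{d_{\mathcal Z}}$ and $\mathbb R^{d_{\mathcal S}}$. For every law of $(Z,S)$, $D$ can be estimated from $n\ge2$ observations with root-mean-square error $Cn^{-1/2}$, using $O(n\log^2n)$ evaluations of random Fourier features. For Gaussian kernels of any bandwidth, the running time is $O((d_{\mathcal Z}+d_{\mathcal S})\,n\log^2n)$. The same holds for the MMD.*

*Proof.* See Appendix A.7. ∎

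## 6 Related Work

**Kernel criteria and their sample complexity.** HSIC was used as a fairness penalty by Pérez-Suay et al. (2017), and Ni and Huo (2026) related it to conditional criteria. Root-$n$ minimax lower bounds are known for MMD (Tolstikhin et al., 2016) and HSIC (Kalinke and Szabó, 2024). Liang (2019) and Bun et al. (2026) study estimation and testing for other integral probability metrics. These bounds count observations and do not restrict kernel evaluations.

**Fast kernel tests.** Linear-time, block and incomplete statistics trade power for speed (Gretton et al., 2012; Zaremba et al., 2013; Ramdas et al., 2015; Schrab et al., 2022). The closest earlier results keep the optimal rate at subquadratic cost under additional structure:

- Chatalic et al. (2022) and Kalinke and Szabó (2023) use Nyström approximations under spectral decay.
- Domingo-Enrich et al. (2023) obtain near-linear time by thinning, under conditions on the kernel and the tails and with dimension-dependent factors.
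- Choi and Kim (2024) use the random features of Rahimi and Recht (2007) under distributional assumptions such as Sobolev smoothness.

Theorem 3.3 and Corollary 5.2 make no assumption on the distribution, the spectrum or the dimension.

**Query lower bounds.** Cesa-Bianchi et al. (2015) study supervised learning under a budget of kernel evaluations. Braverman et al. (2020) use Wishart matrices as hard instances for matrix–vector queries. Brennan et al. (2021) compare Wishart and Gaussian matrices on a fixed set of entries. Theorem 4.1 compares a Wishart matrix with its own shift, on an adaptively chosen set.

**Sources of the techniques.** The telescoping sums follow multilevel Monte Carlo (Giles, 2008). Removing a low-rank part before sampling the remainder is the idea of Hutch++ (Meyer et al., 2021). Lemma 3.1 uses a trace decrement like that of randomly pivoted Cholesky (Chen et al., 2025). Inner products of independent batch means appear in Shekhar et al. (2022), and the linear solver is that of Leventhal and Lewis (2010). The allocation in Section 5 is a form of Levin's work-investment strategy (see Goldreich, 2017). In the lower bound, pairing opposite shifts comes from proofs of the Mermin–Wagner theorem (Pfister, 1981). The degree ordering follows Chiba and Nishizeki (1985), and the sorted-block decomposition follows Candès et al. (2006).

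## 7 Discussion

**The cost of root-$n$ accuracy.** Up to logarithmic factors, the cost is $n^{4/3}$ with kernel evaluations alone and $n$ with bounded random features. Quadratic work is never needed for the worst-case rate.

**Scope.** Our benchmark is worst-case error. For a particular law with a small covariance operator, the full $U$-statistic can have error well below $n^{-1/2}$, and we do not claim to match it there. We have not run experiments, and the constants are not optimized.

**Open questions.** A factor $\log^2n$ separates the two bounds on $q$ in Corollary 4.3. We also do not know whether the logarithms in Theorem 5.1 are needed. Finally, $T$ is a smooth function of the kernel values and can serve as a training penalty, but we have not analyzed the variance of its gradient.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.1 (Universal decay of the residual)

Put $s(m)=\|\Sigma^{1/2}A_m\Sigma^{1/2}\|_{\mathrm{HS}}$. By the Sherman–Morrison formula,
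$$
\operatorname{tr}(\Sigma A_m)-\operatorname{tr}(\Sigma A_{m+1})=\frac{\langle\phi_{m+1},A_m\Sigma A_m\phi_{m+1}\rangle}{1+\langle\phi_{m+1},A_m\phi_{m+1}\rangle}.
$$
The denominator is at most $2$. Given the first $m$ landmarks, the numerator has mean $\operatorname{tr}(A_m\Sigma A_m\Sigma)=s(m)^2$. Summing over $m$ gives $\sum_{m\ge0}\mathbb Es(m)^2\le2\operatorname{tr}\Sigma\le2$.

The Hilbert–Schmidt norm is monotone on positive operators, so $s(m)$ is nonincreasing. Hence $(m+1)\,\mathbb Es(m)^2\le2$. ∎

### A.2 Proof of Theorem 3.3 (Accuracy and cost)

**Step 1: Mean and variance.** Condition on the landmarks. Since $\sum_jB_j=I$, the conditional mean of $T$ is $\|v\|^2$. Let $\Gamma\preceq\Sigma$ be the covariance of $\phi$. Independence of the batches gives
$$
\operatorname{Var}\langle\bar\phi_j,B_j\bar\phi_j'\rangle=\frac{2\langle v,B_j\Gamma B_jv\rangle}{n_j}+\frac{\|B_j^{1/2}\Gamma B_j^{1/2}\|_{\mathrm{HS}}^2}{n_j^2}.
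$$
Because $0\preceq B_j\preceq A_{m_j}$,
$$
\|B_j^{1/2}\Gamma B_j^{1/2}\|_{\mathrm{HS}}\le\|B_j^{1/2}\Sigma B_j^{1/2}\|_{\mathrm{HS}}=\|\Sigma^{1/2}B_j\Sigma^{1/2}\|_{\mathrm{HS}}\le s(m_j).
$$
It follows that $\langle v,B_j\Gamma B_jv\rangle\le s(m_j)\langle v,B_jv\rangle$.

Put $\Xi^2=\sum_js(m_j)^2/n_j^2$. Then $s(m_j)/n_j\le\Xi$ for every $j$, so the conditional variance of $T$ is at most $2\Xi\|v\|^2+\Xi^2$. By Lemma 3.1,
$$
\mathbb E\,\Xi^2\le\frac2{t^2}\sum_{j=0}^J\frac1{(1+\min\{j,J-j\})^2}\le\frac7{t^2}.
$$
This proves part 1.

**Step 2: Counting.** The number of copies is
$$
m_J+2\sum_jn_j\le t+2t\sum_{j\ge0}(j+1)2^{-j}=9t.
$$
The landmark Gram matrix needs at most $16^J=t^{4/3}$ inner products. By (6), a level $j<J$ needs only the products between its batches and the first $m_{j+1}$ landmarks. These levels together need at most
$$
\sum_{j<J}2n_jm_{j+1}\le8t\sum_{j<J}2^j(1+J-j)\le24\,t^{4/3}.
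$$
Level $J$ has $n_J=4^J$ and needs $n_J^2+2n_Jm_J\le3t^{4/3}$ products. This proves part 2.

**Step 3: Linear systems.** It remains to approximate $2J$ numbers of the form $y'^\top Q^{-1}y$. Here $Q=I+K_m$, $y=\Phi_ma$ and $y'=\Phi_ma'$, with $\|a\|,\|a'\|\le1$. By (6), $y^\top Q^{-1}y\le1$, and likewise for $y'$.

Start from $x=0$ and repeatedly minimize $\frac12x^\top Qx-y^\top x$ along a uniformly random coordinate. Each step costs $O(m)$. With $e=x-Q^{-1}y$, a step in coordinate $i$ decreases $e^\top Qe$ by $(Qe)_i^2/Q_{ii}$. Since $Q\succeq I$ and $Q_{ii}\le2$, the expected decrease is at least $e^\top Qe/(2m)$. After $\lceil8m\log t\rceil$ steps, Cauchy–Schwarz therefore gives
$$
\mathbb E(y'^\top e)^2\le\mathbb E\,e^\top Qe\le t^{-4}.
$$
The total $L^2$ error is at most $2Jt^{-2}\le1/t$. The total cost is $O(\sum_jm_j^2\log t)=O(t^{4/3}\log t)$. This proves part 3.

For the last assertion, take the largest $t=8^J\le n/18$ and apply (3) and (5). If $n<18$, output $0$. ∎

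### A.3 Proof of Theorem 4.1 (Adaptive queries do not detect a small shift)

Take $N_0$ large enough that $d,L,2m\le N$ and that the numerical bounds below hold. Write $\xi=(X^1,\dots,X^L,\zeta)$, and let $\gamma$ be its standard Gaussian density. Put $E^b=X^b(X^b)^\top/d-I$.

**Step 1: A typical event.** Let $\Omega_0$ be the event that $\max|\zeta_{ij}|\le N$ and that every principal submatrix of every $E^b$ of size at most $2m$ has operator norm at most $\delta$.

For $k\le d$, the singular values of a $k\times d$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this with $k=2m$ and $u=\delta\sqrt d/6\ge\sqrt{2m}$. A union bound over at most $LN^{2m}$ submatrices, together with the Gaussian tail bound for $\zeta$, gives $\mathbb P(\Omega_0^c)\le2/N$.

**Step 2: A norm adapted to the query graph.** Let $G$ be a graph on $[N]$ with at most $m^2/2$ edges. Put
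$$
w_i=\max\{1,\lceil\deg(i)/m\rceil\},\qquad H=\{i:w_i>1\}.
$$
The degrees sum to at most $m^2$, so $|H|\le m$.

Order the vertices by $w_i$, breaking ties by index. Write $i\to j$ if $\{i,j\}$ is an edge and $i$ comes first. Every vertex has at most $m$ out-neighbors: outside $H$ its degree is at most $m$, and inside $H$ its out-neighbors lie in $H$.

For an array $R$ indexed by the edges of $G$, define
$$
\|R\|_G^2=\sum_{i\to j}w_iR_{ij}^2 .
$$
The weight of an edge is thus $\min(w_i,w_j)$. We identify a symmetric matrix with its restriction to $G$. Since $w_i\le2\deg(i)/m$ on $H$, the total edge weight is at most $m^2/2+m\sum_{i\in H}w_i\le3m^2$. Hence
$$
\|R\|_G^2\le3m^2\max_{ij}R_{ij}^2,\qquad \|xx^\top\|_G\le\sum_iw_ix_i^2\quad(x\in\mathbb R^N). \tag{10}
$$

**Step 3: Moving one layer.** Given $R$, let $r_i\in\mathbb R^N$ have entries $R_{ij}\mathbf 1\{i\to j\}$. For layer $b$, define
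$$
V_i=\frac1d\sum_{j:\,i\to j}R_{ij}X_j^b,
$$
$$
(\mathcal L_bR)_{ij}=R_{ij}-\langle V_i,X^b_j\rangle-\langle X^b_i,V_j\rangle,\qquad(\mathcal Q_bR)_{ij}=\langle V_i,V_j\rangle .
$$
Replacing each $X_i^b$ by $X_i^b+V_i$ changes $Y$ on $G$ by $R-R'$, where $R'=\mathcal L_bR-\mathcal Q_bR$. We claim that on $\Omega_0$,
$$
\sum_iw_i\|V_i\|^2\le\frac{2\|R\|_G^2}d,\qquad\|\mathcal Q_bR\|_G\le\frac{2\|R\|_G^2}d,\qquad\|\mathcal L_bR\|_G\le2\delta\|R\|_G. \tag{11}
$$
The vector $r_i$ has at most $m$ nonzero entries, so $\|V_i\|^2=r_i^\top(I+E^b)r_i/d\le2\|r_i\|^2/d$. This gives the first bound, and the second follows by Cauchy–Schwarz.

For the third, observe that $(\mathcal L_bR)_{ij}=-(E^br_i)_j-(E^br_j)_i$. Over any set of at most $m$ indices $j$, the sum of $(E^br_i)_j^2$ is at most $\delta^2\|r_i\|^2$. The neighbors of $i$ in $H$ form one such set, with edge weights at most $w_i$. Its other neighbors form at most $w_i$ such sets, with edge weight $1$. Thus
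$$
\|\mathcal L_bR\|_G^2\le2\sum_i2w_i\delta^2\|r_i\|^2=4\delta^2\|R\|_G^2 .
$$
In particular, on $\Omega_0$,
$$
\|R\|_G\le d/8\quad\Longrightarrow\quad\|R'\|_G\le\|R\|_G/2. \tag{12}
$$

**Step 4: A change of measure.** Fix a symmetric matrix $M$, a graph $G$ and a starting layer $b$. Put $R_b=M|_G$. For $\ell=b,\dots,L$, move layer $\ell$ as in Step 3 using $R_\ell$, and set $R_{\ell+1}=\mathcal L_\ell R_\ell-\mathcal Q_\ell R_\ell$. Finally, add $N^2R_{L+1}$ to $\zeta$ on $G$. Call the resulting map $\Psi_{G,M,b}$. By telescoping,
$$
Y(\Psi_{G,M,b}\,\xi)=Y(\xi)+M\quad\text{on }G. \tag{13}
$$
Each row is shifted by a polynomial in the earlier layers and the later rows of its own layer. The array $\zeta$ is shifted by a polynomial in the layers. So $\Psi_{G,M,b}$ is a triangular bijection with Jacobian $1$.

Now let $G(\xi)$ be the graph queried on input $Y(\xi)$, and define
$$
\Psi_{M,b}\,\xi=\Psi_{G(\xi),M,b}\,\xi,\qquad\rho_{M,b}(\xi)=\gamma(\Psi_{M,b}\,\xi)/\gamma(\xi).
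$$
By (13) and induction on the queries, the algorithm has the same transcript on $Y(\Psi_{M,b}\xi)-M$ as on $Y(\xi)$. Hence $\Psi_{M,b}\xi$ determines $G(\xi)$, and $\Psi_{M,b}$ is injective. Changing variables on each of the finitely many sets $\{G(\xi)=G\}$ gives
$$
\mathbb E[\rho_{M,b}\mathbf 1_{\mathcal A}]\le\mathbb P_{-M}(\mathcal A),\qquad\text{and in particular}\qquad\mathbb E\rho_{M,b}\le1. \tag{14}
$$
Here $\mathbf 1_{\mathcal A}$ refers to the transcript on input $Y(\xi)$. No bound on $M$ is needed in this step.

**Step 5: Expanding the likelihood ratio.** Fix $\xi\in\Omega_0$ and let $G=G(\xi)$. Write $\langle\cdot,\cdot\rangle$ for the unweighted inner product over edges. Define linear functionals by
$$
W_{L+1}=0,\qquad W_\ell(R)=\langle E^\ell,R\rangle+W_{\ell+1}(\mathcal L_\ell R),
$$
and put
$$
\tau_\ell=\sup\Bigl\{|W_\ell(xx^\top)|:\sum_iw_ix_i^2\le1\Bigr\},\qquad a_b=\sum_{\ell=b}^L4^{b-\ell}(1+2\tau_{\ell+1})\ge1.
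$$
Since $|E^\ell_{ij}|\le\delta$ and $G$ has at most $m^2/2$ edges, (10) and (11) give the crude bounds
$$
|W_\ell(R)|\le m\|R\|_G,\qquad\tau_\ell\le m. \tag{15}
$$
We claim that if $b\le L/2$ and $\|M\|_G\le d/8$, then
$$
\bigl|\log\rho_{M,b}+W_b(M)\bigr|\le a_b\|M\|_G^2/d+1/N. \tag{16}
$$
Layer $\ell$, with displacement $V^\ell$, contributes $-\langle E^\ell,R_\ell\rangle-\frac12\sum_i\|V_i^\ell\|^2$ to $\log\rho_{M,b}$. The definitions of $W_\ell$ and $R_{\ell+1}$ give
$$
\sum_{\ell=b}^L\langle E^\ell,R_\ell\rangle=W_b(M)-\sum_{\ell=b}^LW_{\ell+1}(\mathcal Q_\ell R_\ell).
$$
The array $\mathcal Q_\ell R_\ell$ is the sum of $xx^\top$ over the $d$ columns $x$ of $V^\ell$. By (11),
$$
|W_{\ell+1}(\mathcal Q_\ell R_\ell)|+\tfrac12\sum_i\|V_i^\ell\|^2\le(1+2\tau_{\ell+1})\|R_\ell\|_G^2/d .
$$
By (12), $\|R_\ell\|_G^2\le4^{b-\ell}\|M\|_G^2$. Summing over $\ell$ gives the first term in (16).

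Finally, $\|R_{L+1}\|_G\le2^{-L/2}N\le N^{-6}$. The shift of $\zeta$ therefore has Euclidean norm at most $N^{-4}$, while $\zeta|_G$ has norm at most $N^2$. It contributes at most $1/N$ in absolute value. This proves (16).

**Step 6: Sparse shifts.** Let $\mathcal M$ consist of the matrices $xy^\top+yx^\top$ in which $x$ and $y$ each have at most $2m$ nonzero entries, all in $N^{-10}\mathbb Z\cap[-N^3,N^3]$. This family does not depend on $\xi$. It is closed under negation, and $|\mathcal M|\le N^{60m}$.

Let $\Omega_1$ be the part of $\Omega_0$ on which $\log\rho_{M',b}\le62m\log N$ for all $M'\in\mathcal M$ and all $b$. By (14), Markov's inequality and a union bound, $\mathbb P(\Omega_1^c)\le3/N$.

Fix $\xi\in\Omega_1$ and $b\le L/2$. Applying (16) to $M'$ and $-M'$ gives
$$
|W_b(M')|\le62m\log N+1+a_b\|M'\|_G^2/d\qquad\text{if }M'\in\mathcal M,\ \|M'\|_G\le d/8. \tag{17}
$$
Now let $F=xy^\top+yx^\top$, where $x,y\in[-1,1]^N$ each have at most $2m$ nonzero entries. Put
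$$
\lambda=\frac{\delta d}{\|F\|_G+N^{-2}}\le N^3 .
$$
Round $\lambda x$ and $y$ toward zero on the grid to obtain $M'\in\mathcal M$. The entries of $M'-\lambda F$ are at most $4N^{-7}$ in absolute value, so $\|M'-\lambda F\|_G\le N^{-6}$ by (10). In particular, $\|M'\|_G\le2\delta d\le d/8$. From (15), (17) and $\delta^2d\ge400m\log N$,
$$
\lambda|W_b(F)|\le62m\log N+2+4\delta^2d\,a_b\le5\delta^2d\,a_b .
$$
That is,
$$
|W_b(F)|\le5\delta a_b\bigl(\|F\|_G+N^{-2}\bigr). \tag{18}
$$

**Step 7: From sparse vectors to all vectors.** Let $\sum_iw_ix_i^2\le1$. Sort the indices outside $H$ by decreasing $|x_i|$. Let $I_0$ consist of $H$ and the first $m$ of them. Split the rest into consecutive blocks $I_1,I_2,\dots$ of size $m$, the last possibly smaller. Put $h_p=\max_{i\in I_p}|x_i|$. Comparing each block with the $m$ sorted indices before it gives $\sum_{p\ge1}h_p^2\le1/m$.

Write $xx^\top=\sum_{p\le p'}F^{pp'}$, where $F^{pp'}$ keeps the entries with one index in $I_p$ and the other in $I_{p'}$. There are at most $N^2$ terms, and (18) applies to each. By (10), $\|F^{00}\|_G\le1$.

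All edges in the other terms have weight $1$. Let $e_{pp'}$ count the edges between $I_p$ and $I_{p'}$, and let $\deg_p(i)$ count the neighbors of $i$ in $I_p$. By Cauchy–Schwarz,
$$
\sum_{p\ge1}\|F^{0p}\|_G\le\sum_{p\ge1}h_p\Bigl(\sum_{i\in I_0}x_i^2\deg_p(i)\Bigr)^{1/2}\le\Bigl(\frac1m\sum_ix_i^2\deg(i)\Bigr)^{1/2}\le1,
$$
$$
\sum_{1\le p\le p'}\|F^{pp'}\|_G\le\sum_{1\le p\le p'}h_ph_{p'}\sqrt{e_{pp'}}\le\frac1m\sqrt{m^2/2}\le1 .
$$
Summing (18) therefore yields
$$
\tau_b\le20\delta a_b=a_b/10\qquad(b\le L/2). \tag{19}
$$

Let $\Theta=\max_{1\le b\le L+1}2^{-b}\tau_b$. The definition of $a_b$ gives $a_b\le\frac43+2^{b+3}\Theta$. For $b>L/2$, (15) gives $2^{-b}\tau_b\le1$. If $\Theta>1$, the maximum is thus attained at some $b\le L/2$. Then (19) gives $\Theta\le\frac1{15}+\frac45\Theta$, a contradiction. Hence $\Theta\le1$, and $a_1\le18$ on $\Omega_1$.

**Step 8: Opposite shifts.** Let $\max|M_{ij}|\le\theta$. By (10), $\|M\|_G^2\le3\delta^2d\le(d/8)^2$. Apply (16) with $b=1$ to $M$ and $-M$. The linear terms cancel, so on $\Omega_1$,
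$$
\sqrt{\rho_{M,1}\,\rho_{-M,1}}\ge\exp(-54\delta^2-1/N)\ge0.995 .
$$
By (14) and Cauchy–Schwarz,
$$
\mathbb P_M(\mathcal A)^{1/2}\ge\bigl(\mathbb E[\rho_{-M,1}\mathbf 1_{\mathcal A}]\;\mathbb E\rho_{M,1}\bigr)^{1/2}\ge0.995\,\bigl(\mathbb P_0(\mathcal A)-3/N\bigr)\ge\mathbb P_0(\mathcal A)-0.01 .
$$
This proves the theorem. ∎

### A.4 Proof of Theorem 4.2 and Remark 4.4 (Lower bound for testing)

Let $m=\lceil\sqrt{2q}\rceil$ and $N=N_0n^2q$, where $N_0\ge10^3$ is an integer for which Theorem 4.1 holds. Then $m\le\sqrt N$. Use the parameters (7). We rule out error probabilities up to $0.34$.

**Step 1: Kernels.** Let $\sigma\in\{\pm1\}^N$ be uniform and independent of $\xi$. For $u\in\{0,1\}$, define
$$
k^u(i,j)=\frac{Y_{ij}+u\theta\sigma_i\sigma_j}{5Ld}\quad(i\ne j),\qquad k^u(i,i)=1,
$$
and extend by the identity kernel outside $[N]$. On $[N]$,
$$
5Ld\,k^u=\sum_bX^b(X^b)^\top+u\theta\sigma\sigma^\top+N^{-2}\zeta+\Lambda,
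$$
where $\zeta$ has zero diagonal and $\Lambda$ is diagonal. On $\Omega_0$, we have $\|X_i^b\|^2\le2d$, so $\Lambda_{ii}\ge3Ld-\theta>1\ge\|N^{-2}\zeta\|_{\mathrm{op}}$. Hence, on $\Omega_0$, $k^u$ is strictly positive definite and
$$
k^1\succeq\frac\theta{5Ld}\,\sigma\sigma^\top. \tag{20}
$$

**Step 2: Distributions.** Let $Z$ be uniform on $[N]$. Under the null, use $k^0$, and let $S$ be uniform on $[-1,1]$ and independent of $Z$. Under the alternative, use $k^1$, and let $S=\sigma_ZU$ with $U$ independent and uniform on $(0,1]$.

Put $\bar\sigma=N^{-1}\sum_i\sigma_i$. Under the alternative, the cross-covariance is
$$
\frac1N\sum_i(\sigma_i-\bar\sigma)\,\phi_{\mathcal Z}(i)\otimes\frac{\mu_+-\mu_-}2 .
$$
By (20), $D\ge\kappa(1-\bar\sigma^2)\sqrt{\theta/(5Ld)}$. Moreover, $\mathbb P(\bar\sigma^2>1/2)\le2/N$, and
$$
\frac\theta{Ld}=\frac{\delta}{mL\sqrt d}\ge\frac c{q^{3/4}\log^{3/2}(2nq)} .
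$$
So, except with probability $4/N$, the alternative is a valid instance with $D\ge\varepsilon$.

**Step 3: Indistinguishability.** Suppose that a procedure has both errors at most $0.34$. Let $\mathcal A$ be the event that it accepts independence. On arrays that are not kernels, let it act arbitrarily within its budget.

Consider a hybrid experiment with the alternative's sample and the kernel $k^0$. This kernel does not involve $\sigma$. If $Z_1,\dots,Z_n$ are distinct, the signs $\sigma_{Z_i}$ are independent and uniform. The hybrid and the null experiment therefore differ by at most $n^2/N$ in total variation. Thus $\mathcal A$ has probability at least $0.65$ in the hybrid, and at most $0.35$ under the alternative.

Condition on $\sigma$, the sample and the procedure's randomness, all of which are independent of $\xi$. The procedure becomes a deterministic algorithm that reads at most $q\le m^2/2$ entries. It reads $Y$ in the hybrid and $Y+\theta\sigma\sigma^\top$ under the alternative. Theorem 4.1 and Jensen's inequality give $0.35\ge(0.65-0.01)^2>0.4$, a contradiction. This proves Theorem 4.2.

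**Step 4: The two variants.** Given a two-sample test with $n$ points per sample, draw $Cn$ observations from the instance above and split them by the sign of $S$. For large $C$, both groups contain at least $n$ points except with probability $0.005$, both under the null and when $\bar\sigma^2\le1/2$. The two laws agree under the null. Under the alternative, (20) shows that their MMD is at least $2\sqrt{\theta/(5Ld)}$. Since $1/3+0.005<0.34$, Step 3 applies.

For the Gaussian kernel, write $k^u$ as the Gram matrix of unit vectors $z_i\in\mathbb R^N$. Their pairwise distances carry the same information as the entries of $k^u$. Their Gaussian Gram matrix has entries $\exp(k^u(i,j)-1)$, and it dominates $k^u/e$ by the Schur product theorem. So (20) holds for this matrix with an extra factor $1/e$, and the rest of the proof is unchanged. ∎

### A.5 Proof of Corollary 4.3 (Minimax error under an evaluation budget)

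For the upper bound, apply Theorem 3.3 with the largest $t=8^J$ such that $18t\le n$ and $224\,t^{4/3}\le q$. If there is none, output $0$.

For the lower bound, an estimator with risk at most $\varepsilon/6$, thresholded at $\varepsilon/2$, would contradict Theorem 4.2 by Markov's inequality. This gives the term in $q$.

For the term in $n$, let $Z$ be uniform on $\{1,2\}$ with the identity kernel. Let $S$ have sign $(-1)^Z$ with probability $(1+\eta)/2$, and let $|S|$ be independent and uniform. Then $D=\kappa\eta/\sqrt2$. The Kullback–Leibler divergence from the case $\eta=0$ is at most $\eta^2$ per observation. Le Cam's two-point bound with $\eta=1/(2\sqrt n)$ gives risk at least $c\kappa/\sqrt n$. ∎

### A.6 Proof of Theorem 5.1 (Multilevel random features)

For $0\le j\le J$, put $a_j=2^{-j}$ and $n_j=\lceil32\cdot4^j\log t\rceil$. Given $\omega$, a *$j$-mean* is the average of $f_\omega$ over $n_j$ fresh inputs. By Hoeffding's inequality, it is within $a_j/2$ of $g(\omega)$ except with probability $2t^{-4}$.

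Let $\chi_j$ indicate that a $j$-mean has absolute value at most $a_j$. Then $\chi_0=1$, and we set $\chi_{J+1}=0$. One trial at level $j$ draws $\omega$ and returns
$$
U_j=(\chi_j-\chi_{j+1})\,\bar f\,\bar f',
$$
where $\bar f,\bar f'$ are two further $j$-means. All batches are independent given $\omega$. Therefore
$$
\sum_{j=0}^J\mathbb EU_j=\mathbb E\Bigl[g^2\sum_{j=0}^J\mathbb E[\chi_j-\chi_{j+1}\mid\omega]\Bigr]=\mathbb Eg^2=\|v\|^2 .
$$
Let $T$ be the sum over $j$ of the average of $ta_j^2$ independent trials at level $j$. It is unbiased. It uses $O(t)$ draws of $\omega$ in total, and $O(t\log t)$ feature evaluations per level.

Except with probability $8t^{-4}$, all the means in a trial have the stated accuracy. On that event:

- If $|g|>3a_j/2$, then $\chi_j=\chi_{j+1}=0$.
- If $j<J$ and $|g|\le a_j/4$, then $\chi_j=\chi_{j+1}=1$.
- If $|g|\le3a_j/2$, then $|U_j|\le4a_j^2$.

Since $|U_j|\le1$ always, we obtain $\mathbb EU_J^2\le16t^{-2}+8t^{-4}$ and, for $j<J$,
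$$
\mathbb EU_j^2\le256\,a_j^2\,\mathbb E\bigl[g^2\mathbf 1\{a_j/4<|g|\le3a_j/2\}\bigr]+8t^{-4}.
$$
Each value of $|g|$ lies in at most three of these intervals. Hence
$$
\operatorname{Var}T\le\sum_j\frac{\mathbb EU_j^2}{ta_j^2}\le\frac{768\|v\|^2}t+\frac{16}{t^2}+\frac{8(J+1)}{t^4},
$$
which implies (4). ∎

### A.7 Proof of Corollary 5.2 (Translation-invariant kernels)

By Bochner's theorem, $k_{\mathcal Z}(z,z')=2\,\mathbb E[\psi(z)\psi(z')]$, where $\psi(z)=\cos(\langle\omega,z\rangle+\beta)$. Here $\omega$ is drawn from the spectral measure and $\beta$ is uniform on $[0,2\pi]$. Let $\psi'$ be an independent feature of the same kind for $k_{\mathcal S}$. For a pair $x=((z,s),(z',s'))$, put
$$
f(x)=\tfrac14\bigl(\psi(z)-\psi(z')\bigr)\bigl(\psi'(s)-\psi'(s')\bigr).
$$
Then $|f|\le1$, and (9) holds for $\phi/2$, with $\phi$ as in (3).

Split the data into $\lfloor n/2\rfloor$ pairs, and let $\widehat v$ be the mean of $\phi$ over them. Then $\mathbb E\|\widehat v-v\|^2\le1/\lfloor n/2\rfloor$. Conditionally on the data, apply Theorem 5.1 with $x$ drawn uniformly from these pairs and $n\le t\le4n$. By (5), this estimates $\|\widehat v\|$ with mean-square error $C/n$. The triangle inequality and $D=2\|v\|$ finish the proof.

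For Gaussian kernels, drawing or evaluating a feature takes $O(d_{\mathcal Z}+d_{\mathcal S})$ operations. For the MMD, use $f=(\psi(z)-\psi(z'))/2$. ∎
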